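# Gated Noise Injection and the Optimal Error Floor for Perturbed Polyak-Łojasiewicz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with injected Gaussian noise minimizes the sum of a smooth Polyak-Łojasiewicz (PL) function and a rough perturbation of size $e_0$, up to an error floor. Known smoothing estimates give a floor of order $\kappa e_0\sqrt d$, where $\kappa$ is the condition number and $d$ is the dimension.

We lower this floor and prove a matching lower bound. A gate that discards uninformative noise samples reaches $\kappa e_0\sqrt{d/\log T}$ with $T\le e^d$ stochastic gradients. For larger budgets, a local search reaches $e_0+\kappa e_0T^{-2/(d-1)}$. No randomized method does better by more than an absolute constant. These statements hold once the budget exceeds a polynomial in the problem parameters and the dimension exceeds their logarithm. We also construct an objective on which plain Gaussian smoothing leaves a local minimum with error of order $\kappa e_0\sqrt d$ at every noise level.

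## 1. Introduction

Evaluating gradients at randomly perturbed points can remove shallow local minima. Mishchenko and Stich [9] studied this effect for objectives $f=\hat f+\omega$, where $\hat f$ is $L$-smooth and $\mu$-PL, and $\omega$ is bounded by $e_0$ and $e_1$-Lipschitz. Their Theorem 5 states that SGD with noise level $\zeta$ converges up to the error

$$\frac1\mu\Big(\frac\zeta2L(d+3)^{3/2}+d\frac{e_0^2}{\zeta^2}\Big)+2e_0 .$$

We ask how much of this error is necessary. Let $\kappa=L/\mu$, and let $\Delta$ bound the initial suboptimality of $\hat f$. Under the same assumptions and with the same oracle, we show that the best error achievable with $T$ queries is governed by

$$\Phi(T)=e_0+\min\Big\{\Delta,\ \frac{e_1^2}{\mu},\ \kappa e_0\,\psi(T)\Big\},\qquad \psi(T)=\frac1{\sqrt{T^{4/(d-1)}-1}}. \tag{1}$$

The factor $\psi(T)$ has order $\sqrt{d/\log T}$ for $T\le e^d$, and order $T^{-2/(d-1)}$ for $T\ge e^d$. Theorem 8 gives the precise statement.

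**Related Work.** The bound of [9] scales as $d^{4/3}$ after tuning $\zeta$. Its proof uses the norm of the smoothing bias where the squared norm is needed, and restoring the square gives $O(\kappa e_0d^2)$. Better floors follow from the analysis of biased SGD [1, 15]. With the bias estimates of Berahas et al. [4] one gets $O(\kappa e_0d)$. With the sharper estimate of the perturbation's bias used in [5, 6, 10] one gets $O(\kappa e_0\sqrt d)$. We take this last bound as the state of the art and do not claim it as new. Bounded errors under the PL condition with higher-order smoothness are studied in [7].

Lower bounds for uniformly perturbed objectives are known for convex functions [6, 13] and for finding second-order stationary points [5]. The closest results are recent. For smooth strongly convex functions on a ball, the bounds of Pasechnyuk-Vilensky et al. [10] place the floor between $e_0\min\{\sqrt{\kappa d/\log T},\,d/\log T\}$ and $e_0\sqrt{\kappa d}$, up to constants and within their parameter ranges. Loginov et al. [8] determine the admissible perturbation for highly smooth strongly convex functions up to a factor $\min\{\sqrt d,\sqrt{\log(4T)}\}$. Thus both works leave a gap that grows with the budget. For the PL class we show that the factor $\sqrt{\log T}$ can be gained by an algorithm, and that the dependence on $\kappa$ is linear.

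Our gate adapts the dead zone of adaptive control [11], which suspends updates when the observed signal could be explained by the disturbance. Hiding a random direction is the lower-bound method of [5, 6, 10, 13]. Grid search for unlimited budgets appears in [5]. The new ingredients are the analysis of the gated gradient (Lemma 3), a PL function with a hidden valley (Lemma 6), and the resulting trade-off (1).

## 2. Problem and assumptions

We minimize

$$f(x)=\hat f(x)+\omega(x),\qquad x\in\mathbb R^d,$$

where the decomposition is not available to the method. A query at $x$ returns a stochastic gradient $\nabla f(x;\xi)$ for a fresh sample $\xi$. We write $f_{\inf}=\inf f$, $\hat f_{\inf}=\inf\hat f$ and $\bar f=\hat f-\hat f_{\inf}$. The starting point $x_0=0$ satisfies $\bar f(x_0)\le\Delta$.

Throughout, $d\ge2$, $\kappa\ge2$ and $e_0,e_1,\Delta>0$. Methods know $\Delta$ and the constants in Assumptions 1–4 below. The notation $O(\cdot)$ and the letters $c,C$ refer to positive absolute constants. The minimax error is

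$$\mathcal E(T)=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\,[f(x_{\rm out})-f_{\inf}].$$

The infimum is over randomized adaptive methods with at most $T$ queries. The supremum is over all objectives and oracles satisfying the assumptions.

## 3. General theory for gated smoothing

**Assumption 1** *For all $x,y$, we have $\|\nabla\hat f(x)-\nabla\hat f(y)\|\le L\|x-y\|$.*

**Assumption 2** *For all $x$, we have $\frac12\|\nabla\hat f(x)\|^2\ge\mu\bar f(x)$.*

**Assumption 3** *The function $\omega$ is $e_1$-Lipschitz and $|\omega|\le e_0$.*

The last assumption gives

$$f(x)-f_{\inf}\le\bar f(x)+2e_0. \tag{2}$$

Let $u\sim\mathcal N(0,\mathbf I)$. Plain noise injection follows, in expectation, the gradient of $f_\zeta(x)=\mathbb E f(x+\zeta u)$. We instead weight each sample according to the central difference

$$D_x(u)=\frac{f(x+\zeta u)-f(x-\zeta u)}{2\zeta}.$$

The contribution of $\omega$ to $D_x(u)$ is at most $\tau=e_0/\zeta$ in absolute value. The weight is given by the gate

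$$h(s)=\min\{1,\ (|s|/\tau-2)_+\},$$

which equals $0$ for $|s|\le2\tau$ and $1$ for $|s|\ge3\tau$.

**Algorithm 1** SGD with gated noise injection

> **Input:** $x_0$, stepsizes $\gamma_k$, noise level $\zeta$
>
> **for** $k=0,1,2,\dots$ **do**
> 1. Draw $u_k\sim\mathcal N(0,\mathbf I)$.
> 2. Let $\tilde D_k$ be $D_{x_k}(u_k)$ or an estimate of it.
> 3. Draw a fresh $\xi_k$ and set $x_{k+1}=x_k-\gamma_k\,h(\tilde D_k)\,\nabla f(x_k+\zeta u_k;\xi_k)$.

Taking $h\equiv1$ recovers the method of [9].

## 4. Convergence of SGD with gated noise injection

**Assumption 4** *Wherever $f$ is differentiable, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

**Remark 1** *The gate can be evaluated without function values. By Rademacher's theorem and polar coordinates, for every $x$ and almost every $u$, the function $f$ is differentiable almost everywhere on the line $x+\mathbb Ru$. Hence, with independent $s_i$ uniform on $[-1,1]$,*

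$$\tilde D=\frac1n\sum_{i=1}^n\langle\nabla f(x+s_i\zeta u;\xi_i),u\rangle \tag{3}$$

*is an unbiased estimate of $D_x(u)$.*

For a target accuracy $\varepsilon$, we set

$$a=\sqrt{\frac{\mu\varepsilon}2},\qquad \zeta=\frac a{32L\sqrt d},\qquad q=\frac\tau a=\frac{64\sqrt d\,\kappa e_0}\varepsilon,\qquad p=\frac12e^{-25q^2}. \tag{4}$$

### 4.1. Bias under gated noise injection

Fix $x$, and write $g=\nabla\hat f(x)$ and $D=D_x$. The first lemma controls the tail of the remainder

$$r(u)=\frac{\hat f(x+\zeta u)-\hat f(x-\zeta u)}{2\zeta}-\langle g,u\rangle .$$

**Lemma 2** *If $\varepsilon\ge320\kappa e_0$, then $\big(\mathbb E(|r(u)|-\tau)_+^2\big)^{1/2}\le pa/5$.*

The proof is in Appendix B. The next lemma shows that the mean gated gradient is positively correlated with $g$ once $\|g\|\ge 2a$. This holds even when the bias of plain smoothing, which can be of order $\tau$, is much larger than $\|g\|$.

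**Lemma 3** *If $\varepsilon\ge320\kappa e_0$, then*

$$\big\langle g,\ \mathbb E[h(D(u))\nabla f(x+\zeta u)]\big\rangle\ge p\big(0.8\|g\|^2-a^2\big).$$

**Proof** Let $H(s)=\int_0^sh$. The function $h(D(u))$ is even in $u$, and almost everywhere $\nabla D(u)=\frac12(\nabla f(x+\zeta u)+\nabla f(x-\zeta u))$. The function $H\circ D$ is locally Lipschitz and its gradient grows at most linearly. Symmetry and Gaussian integration by parts therefore give

$$\mathbb E[h(D)\nabla f(x+\zeta u)]=\mathbb E[\nabla(H\circ D)(u)]=\mathbb E[uH(D)].$$

Put $z=\langle g,u\rangle$, so that $|D-z|\le2\tau+(|r|-\tau)_+$. The function $H$ is odd, nondecreasing and 1-Lipschitz. It satisfies $H(s)\ge(s-3\tau)_+$ for $s\ge-2\tau$. Treating the two signs of $z$ separately, we obtain

$$zH(D)\ge|z|(|z|-5\tau)_+-|z|(|r|-\tau)_+ .$$

By one-dimensional integration by parts, the first term has mean $\|g\|^2\,\mathbb P(|z|>5\tau)$. By Cauchy-Schwarz and Lemma 2, the subtracted term has mean at most $pa\|g\|/5$.

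If $\|g\|<a$, this gives $\mathbb E[zH(D)]\ge-pa^2/5$, which implies the claim. Now let $\|g\|\ge a$. For a standard normal $Z$ and $s\ge0$,

$$\mathbb P(|Z|>s)=\sqrt{2/\pi}\int_0^\infty e^{-(s+t)^2/2}\,dt\ge\sqrt{2/\pi}\,e^{-s^2}\int_0^\infty e^{-t^2}dt=\frac{e^{-s^2}}{\sqrt2}.$$

Thus $\mathbb P(|z|>5\tau)\ge\mathbb P(|Z|>5q)\ge p$, and $\mathbb E[zH(D)]\ge0.8p\|g\|^2$. ■

### 4.2. Convergence guarantees

Write $B=1+(\sigma^2+e_1^2)/(\mu\varepsilon)$.

**Theorem 4** *Let Assumptions 1–4 hold, let $0<\varepsilon\le\Delta$, and choose the parameters as in (4).*

*(a) If $\varepsilon\ge320\kappa e_0$, there are stepsizes for which Algorithm 1 with exact differences satisfies*

$$\mathbb E[f(x_k)-f_{\inf}]\le\varepsilon+2e_0\quad\text{after}\quad k=O\Big(\frac1{p^2}\Big(\kappa\log\frac{e\Delta}\varepsilon+\kappa\frac{\sigma^2+e_1^2}{\mu\varepsilon}\Big)\Big)$$

*iterations. Here $p^{-2}=4\exp\big(O(d\kappa^2e_0^2/\varepsilon^2)\big)$.*

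*(b) The same holds when the differences are estimated by (3) with $n=O\big(B^2\varepsilon^2/(p\kappa e_0)^2\big)$.*

*(c) If $\varepsilon\ge\min\{2e_1^2/\mu,\ 64\sqrt d\,\kappa e_0\}$, the conclusion of (a) holds for $h\equiv1$, with $p$ replaced by $1$.*

Part (c) is the known guarantee for plain smoothing. Parts (a) and (b) go below it, down to the dimension-free level $320\kappa e_0$. Within this range, a factor $M$ in the number of iterations lowers the floor by a factor of order $\sqrt{\log M}$.

For still smaller errors we use a local search, given as Algorithm 2 in Appendix A. Polynomial overheads are measured by

$$Q=d\kappa\Big(1+\frac{\sigma^2+e_1^2}{\mu e_0}\Big)\log\Big(e+\frac\Delta{e_0}\Big)\ge4 .$$

**Theorem 5** *Let Assumptions 1–4 hold, and let $48e_0\le\varepsilon\le\min\{\Delta,320\kappa e_0\}$. Algorithm 2 achieves $\mathbb E[f(x_{\rm out})-f_{\inf}]\le2\varepsilon+2e_0$ with at most*

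$$Q^{O(1)}\Big(\frac{2880\,\kappa e_0}\varepsilon\Big)^{(d-1)/2}$$

*stochastic gradients.*

## 5. Lower bounds and the optimal floor

The hard function is a funnel that drains into a long, narrow valley. The perturbation conceals where the funnel is centered, and the valley covers too small an angle to be found by chance.

Fix a unit vector $v$ and numbers $R,K>0$. Write $x=tv+y$ with $y\perp v$, and set

$$z=t-R,\qquad\varrho=\sqrt{1+z^2+\|y\|^2},\qquad w=\frac{(1+z-\|y\|^2)_+^2}{2+z},$$

with $w=0$ for $z\le-1$. Define

$$F_v(x)=\frac{\|x\|^2}{2K}+\varrho-4w,\qquad F_*=\inf F_v. \tag{5}$$

**Lemma 6** *Let $R\ge2$ and $K\ge10R$. Then $F_v$ is 32-smooth, $F_*\le-2K$, $F_v(0)-F_*\le9K$, and*

$$F_v(x)-F_*\le14000K\|\nabla F_v(x)\|^2\quad\text{for all }x.$$

**Theorem 7** *For every $T\ge2$, we have $\mathcal E(T)\ge c\,\Phi(T)$. This remains true if each query returns the exact value and all existing derivatives of $f$.*

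Combining the upper and lower bounds gives the main result.

**Theorem 8** *There is $P=Q^{O(1)}$ such that, for all $M\ge2$,*

$$\mathcal E(M)\ge c\,\Phi(M)\qquad\text{and}\qquad\mathcal E(MP)\le C\,\Phi(M).$$

*In particular, if $T\ge P^2$ and $d\ge\log Q$, then up to absolute constants*

$$\mathcal E(T)\asymp e_0+\min\Big\{\Delta,\ \frac{e_1^2}\mu,\ \frac{\kappa e_0}{\sqrt{T^{4/(d-1)}-1}}\Big\}.$$

**Proof** The lower bound is Theorem 7. For the upper bound, it suffices to attain each entry of the minimum in (1) separately. Returning $x_0$ gives error at most $\Delta+2e_0$. We also return $x_0$ whenever a target $\varepsilon$ chosen below exceeds $\Delta$. Theorem 4(c) with $\varepsilon=\max\{e_0,2e_1^2/\mu\}$ attains the second entry with $Q^{O(1)}$ queries.

For the third entry, put $s=\log M/(d-1)$, so that $\psi(M)=(e^{4s}-1)^{-1/2}$.

If $s\le2$, apply Theorem 4(b) with $\varepsilon=1000\kappa e_0/\sqrt s$. This target is at least $320\kappa e_0$ and is $O(\kappa e_0\psi(M))$. Since $ds\le2\log M$, we have $100q^2\le\log M$, and so $p^{-4}\le16M$. Also $\varepsilon^2/(\kappa e_0)^2=O(d)$. The number of queries is therefore $k(n+1)\le MQ^{O(1)}$.

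If $s>2$, apply Theorem 5 with $\varepsilon=\max\{48e_0,\ 2880\kappa e_0e^{-2s}\}\le320\kappa e_0$. This takes at most $MQ^{O(1)}$ queries, and $e^{-2s}\le\psi(M)$.

For the last statement, we may assume $P\ge2$ and take $M=T/P\ge\sqrt T$. Writing $e^{4s}-1=e^{4s}(1-e^{-4s})$ and using the concavity of $1-e^{-4s}$ gives

$$\psi(T/P)\le\sqrt2\,P^{2/(d-1)}\psi(T).$$

The factor $P^{2/(d-1)}$ is $O(1)$ when $d\ge\log Q$. ■

Finally, tuning the noise level in plain smoothing does not remove all the local minima that the gate overcomes.

**Proposition 9** *Let $d\ge4$ and $\kappa\ge2\cdot10^7$. There are an objective satisfying Assumptions 1–3 with $\bar f(x_0)\le\Delta$, and a closed half-space $\mathcal H\ni x_0$, such that*

$$f(x)-f_{\inf}\ge c\min\{\Delta,\ e_1^2/\mu,\ \kappa e_0\sqrt d\}\quad\text{for all }x\in\mathcal H.$$

*For every $\zeta>0$, the field $-\nabla f_\zeta$ points strictly into $\mathcal H$ along its boundary, and $f_\zeta$ has a local minimum in $\mathcal H$.*

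Consequently, the smoothed gradient flow from $x_0$ stays in $\mathcal H$ under every continuous schedule of positive noise levels.

## 6. Discussion and Conclusion

Theorem 8 identifies how the error floor depends on the dimension, the condition number, both perturbation bounds and the budget. When $\Delta$ and $e_1$ do not attain the minimum in (1), polynomial budgets give $\kappa e_0\sqrt{d/\log T}$. Removing the dimension from the floor takes exponentially many queries. Removing the condition number as well takes $\kappa^{(d-1)/2}$ queries, up to factors $e^{O(d)}Q^{O(1)}$.

We have not optimized the absolute constants or the overhead $P$. The two bounds always match up to the factor $P$ in the budget, but for $T<P^2$ or $d<\log Q$ this need not determine the error up to a constant. The gate also requires knowledge of $e_0$. Whether the same floor can be reached without that knowledge is left open.

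## Appendix A. Search method

For $\varepsilon$ as in Theorem 5, set

$$\eta=\frac{4e_0}\varepsilon\le\frac1{12},\qquad\delta=\frac1{\sqrt{80\kappa\eta}}\le1,\qquad\Delta_k=(1-\eta)^k\Delta,\qquad\rho_k=6\eta\sqrt{\Delta_k/\mu}.$$

Let $\mathcal U$ be the union of a $\delta$-net of the unit ball and a $\delta$-net of the unit sphere, each contained in the set it covers. By the usual volume bound, we can take $|\mathcal U|\le2(3/\delta)^d$. Let $N$ be the first index with $\Delta_N\le\varepsilon$.

**Algorithm 2** Local search with shrinking radius

> **for** $k=0,\dots,N-1$ **do**
> 1. Let $\mathcal U_k$ be a fresh uniformly random rotation of $\mathcal U$.
> 2. For each $u\in\mathcal U_k$, estimate $f(x_k+\rho_ku)-f(x_k)$ to within $\eta\Delta_k/4$, with failure probability at most $\beta=\varepsilon/(146\kappa\Delta N|\mathcal U|)$.
> 3. Set $x_{k+1}=x_k+\rho_ku$ for the $u$ with the smallest estimate.
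>
> **return** $x_N$

Step 2 is implemented with stochastic gradients in Appendix D.

## Appendix B. Proof of Lemma 2

**Proof** We use the Maurey–Pisier inequality [12] in the following form. If $r$ is continuously differentiable and integrable, and $u$ is standard Gaussian, then for all real $\lambda$,

$$\mathbb Ee^{\lambda(r-\mathbb Er)}\le\mathbb E\exp\big(\pi^2\lambda^2\|\nabla r(u)\|^2/8\big).$$

Our $r$ is odd, hence centered, and Assumption 1 gives $\|\nabla r(u)\|\le L\zeta\|u\|$.

Take $\lambda=m/a$ with $m=\max\{16,64q\}$. The hypothesis says $q\le\sqrt d/5$, so $m\le12.8\sqrt d$. Therefore

$$\chi:=\frac{\pi^2\lambda^2L^2\zeta^2}4=\frac{\pi^2m^2}{4096\,d}\le\frac12,\qquad \mathbb Ee^{\pm\lambda r}\le(1-\chi)^{-d/2}\le e^{\chi d}\le e^{10m^2/4096}.$$

Using $s_+^2\le(2/(e\lambda))^2e^{\lambda s}$ and $\lambda\tau=mq$, we get

$$\big(\mathbb E(|r|-\tau)_+^2\big)^{1/2}\le\frac{2\sqrt2}e\,\frac am\,\exp\Big(\frac{5m^2}{4096}-\frac{mq}2\Big).$$

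If $m=64q$, the exponent equals $-27q^2$. If $m=16$, then $q\le1/4$ and the exponent is $5/16-8q\le5/16-32q^2$. In both cases, the right-hand side is at most

$$\frac{2\sqrt2\,e^{5/16}}{16e}\,ae^{-25q^2}\le\frac a{10}e^{-25q^2}=\frac{pa}5 .\qquad■$$

## Appendix C. Proof of Theorem 4

**Proof** Condition on $x_k=x$. Let $g=\nabla\hat f(x)$, $G=h(\tilde D)\nabla f(x+\zeta u;\xi)$ and $V=\sigma^2+3e_1^2+a^2$. Since $L\zeta\sqrt d=a/32$ and $0\le h\le1$,

$$\big(\mathbb E\|\nabla f(x+\zeta u)\|^2\big)^{1/2}\le\|g\|+\frac a{32}+e_1,\qquad\mathbb E\|G\|^2\le3\|g\|^2+V. \tag{6}$$

We first show, in each of the three cases, that

$$\langle g,\mathbb EG\rangle\ge p\,(0.6\|g\|^2-1.1a^2). \tag{7}$$

In case (a), this follows from Lemma 3.

In case (b), bound the conditional variance of each summand in (3) by its second moment about $\langle g,u\rangle$. This gives

$$\mathbb E(\tilde D-D)^2\le\frac1n\mathbb E\big[\|u\|^2(\sigma^2+2e_1^2+2L^2\zeta^2\|u\|^2)\big]\le\frac{dV}n .$$

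Choose $n=\lceil100\,dV(a+e_1)^2/(p\tau a)^2\rceil$. This has the stated order, because $\tau=qa$ and $d/q^2=(\varepsilon/(64\kappa e_0))^2$. The gate is $1/\tau$-Lipschitz, so Cauchy-Schwarz and (6) yield

$$\big\|\mathbb E[(h(\tilde D)-h(D))\nabla f(x+\zeta u)]\big\|\le\frac{pa\,(\|g\|+a+e_1)}{10(a+e_1)}\le\frac p{10}(\|g\|+a).$$

The inner product in Lemma 3 thus changes by at most $p(0.15\|g\|^2+0.05a^2)$, which proves (7).

In case (c), $\mathbb EG=\nabla f_\zeta(x)$. For any unit vector $v$,

$$\langle\nabla\omega_\zeta(x),v\rangle=\zeta^{-1}\mathbb E[\omega(x+\zeta u)\langle u,v\rangle]\le\tau.$$

Hence $\|\mathbb EG-g\|\le a/32+\min\{e_1,\tau\}\le33a/32$, by the hypothesis on $\varepsilon$. Young's inequality gives (7) with $p=1$.

The rest is the standard argument for biased SGD [1], with a two-phase stepsize as in [14]. For $\gamma_k\le p/(15L)$, smoothness together with (6) and (7) gives

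$$\mathbb E[\bar f(x_{k+1})\mid x_k]\le\bar f(x_k)-\frac{\gamma_kp}2\|g\|^2+1.1\gamma_kpa^2+\frac{L\gamma_k^2}2V .$$

Set $\eta_k=\gamma_kp\mu$, $W=\kappa V/(2p^2\mu)$ and $b_k=\mathbb E\bar f(x_k)-0.55\varepsilon$. By Assumption 2,

$$b_{k+1}\le(1-\eta_k)b_k+\eta_k^2W .$$

Choose

$$\bar\eta=\frac{p^2}{15\kappa},\qquad k_0=\Big\lceil\frac1{\bar\eta}\log\frac{5\Delta}\varepsilon\Big\rceil,\qquad\eta_k=\frac2{2/\bar\eta+(k-k_0)_+}.$$

Then $b_{k_0}\le\varepsilon/5+\bar\eta W$. For $k\ge k_0$ we have $\eta_{k+1}\ge\eta_k(1-\eta_k/2)$, so induction gives $b_k\le\varepsilon/5+2\eta_kW$. Therefore $\mathbb E\bar f(x_k)\le\varepsilon$ for all $k\ge k_0+20W/\varepsilon$. This threshold has the stated order, and (2) completes the proof. ■

## Appendix D. Proof of Theorem 5

**Proof** We may assume $N\ge1$.

*One step.* Write $x=x_k$ and $\rho=\rho_k$, and suppose $\bar f(x)\le\Delta_k$. We claim that

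$$\min_{u\in\mathcal U_k}\bar f(x+\rho u)\le(1-2\eta)\Delta_k. \tag{8}$$

Note that $L\rho^2\delta^2\le\eta\Delta_k$. Let $y$ minimize $\bar f$ over the closed ball of radius $\rho$ around $x$.

If $\nabla\bar f(y)=0$, then $\bar f(y)=0$ by Assumption 2. A candidate within $\rho\delta$ of $y$ has value at most $L\rho^2\delta^2/2$, which proves (8).

Otherwise $y$ lies on the boundary, and $\nabla\bar f(y)=-\lambda(y-x)/\rho$ for some $\lambda>0$. We have $\bar f(y)\le(1-6\eta)\Delta_k$. Indeed, if not, then $\bar f>\Delta_k/2$ and $\|\nabla\bar f\|\ge\sqrt{\mu\Delta_k}$ throughout the ball. The unit-speed gradient flow from $x$ stays in the ball for time $\rho$ and decreases $\bar f$ by at least $6\eta\Delta_k$, a contradiction.

Choose a candidate $y'$ on the boundary with $\|y'-y\|\le\rho\delta$. Since $\langle y-x,y'-y\rangle=-\|y'-y\|^2/2$, smoothness gives

$$\bar f(y')\le\bar f(y)+\frac{\delta^2}2(\lambda\rho+L\rho^2),\qquad\bar f(x)\ge\bar f(y)+\lambda\rho-\frac{L\rho^2}2 .$$

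Eliminate $\lambda$, and use $\delta\le1$ and $\bar f(x)\ge\bar f(y)$, to obtain

$$\bar f(y')\le\frac{\bar f(x)+\bar f(y)}2+\frac34L\rho^2\delta^2\le(1-2\eta)\Delta_k .$$

This proves (8).

*Accuracy.* For $k<N$ we have $e_0\le\eta\Delta_k/4$. If no estimate fails, each one equals $\bar f(x_k+\rho_ku)$ up to a common constant and an error of at most $\eta\Delta_k/2$. By (8), $\bar f(x_{k+1})\le\Delta_{k+1}$, and hence $\bar f(x_N)\le\varepsilon$.

Whether or not estimates fail, $\|x_N-x_0\|\le\sum_k\rho_k\le12\sqrt{\Delta/\mu}$. Using $\|\nabla\bar f\|^2\le2L\bar f$,

$$\bar f(x_N)\le2\bar f(x_0)+L\|x_N-x_0\|^2\le146\kappa\Delta.$$

The choice of $\beta$ gives $\mathbb E\bar f(x_N)\le2\varepsilon$, and (2) gives the stated error.

*Cost.* For $s$ uniform on $[0,1]$, the variable $\rho_k\langle\nabla f(x_k+s\rho_ku;\xi),u\rangle$ is unbiased for the difference in step 2. As in Remark 1, this holds for almost every rotation. Its variance is at most

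$$\rho_k^2(\sigma^2+2e_1^2+2L^2\rho_k^2)=O(B+\kappa^2)\,(\eta\Delta_k)^2.$$

By the Chebyshev and Hoeffding inequalities, it suffices to take the median of $O(\log(1/\beta))$ averages of $O(B+\kappa^2)$ samples each. Finally,

$$N\le1+80\kappa\log(\Delta/\varepsilon),\qquad|\mathcal U|\le2\sqrt{60\kappa}\,(2880\kappa e_0/\varepsilon)^{(d-1)/2},\qquad\log(1/\beta)=O(Q).$$

Multiplying these bounds proves the query count. ■

## Appendix E. Proof of Lemma 6

**Proof** Write $F=F_v$. Let $\alpha=(1+z-\|y\|^2)_+/(2+z)\in[0,1)$, with $\alpha=0$ for $z\le-1$.

*Smoothness.* The gradient $\nabla w=(2\alpha-\alpha^2)v-4\alpha y$ is locally Lipschitz. Where $\alpha>0$,

$$\nabla^2w=\frac2{2+z}\nu\nu^\top-4\alpha(\mathbf I-vv^\top),\qquad\nu=(1-\alpha)v-2y,$$

and $\|\nu\|^2\le4(2+z)$. Thus $-4\mathbf I\preceq\nabla^2w\preceq8\mathbf I$ almost everywhere. Since $0\preceq\nabla^2\varrho\preceq\mathbf I$, the function $F$ is 32-smooth. Its derivatives are

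$$\partial_tF=\frac tK+\frac z\varrho-4(2\alpha-\alpha^2),\qquad\nabla_yF=\Big(\frac1K+\frac1\varrho+16\alpha\Big)y. \tag{9}$$

*Values.* From $0\le w\le\|x\|$ and $0\le\varrho\le1+R+\|x\|$, we get

$$-8K\le\frac{\|x\|^2}{2K}-4\|x\|\le F(x)\le\frac{\|x\|^2}K+K. \tag{10}$$

So $F$ attains its minimum, and $F(0)-F_*\le9K$. On the axis, $w=z+1/(2+z)$ for $z\ge-1$. Hence $F(Kv)\le K/2+1-3(K-R)\le-2K$.

*Outside the core.* Let $\mathcal C=\{z\ge K/2,\ \|y\|\le1/4\}$. We show that $\|\nabla F\|\ge1/20$ outside $\mathcal C$. We use (9) and the fact that $\|\nabla\varrho\|\ge2/5$ when $|z|\ge1/2$. The following cases cover the complement of $\mathcal C$.

- If $z\le-1/2$, then $\partial_tF-1/10\le z/\varrho<0$. So $\|\nabla F-v/10\|\ge\|\nabla\varrho\|\ge2/5$.
- If $|z|\le1/2$ and $\|y\|\ge1/4$, then $\|\nabla_yF\|\ge\|y\|/\varrho\ge1/5$.
- If $\|y\|\ge1/4$ and $\alpha\ge1/80$, then $\|\nabla_yF\|\ge1/20$.
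- If $z\ge1/2$ and $\alpha\le1/80$, then $\partial_tF+1/10\ge z/\varrho>0$. So $\|\nabla F+v/10\|\ge2/5$.
- If $-1/2\le z\le K/2$ and $\|y\|\le1/4$, then $1-\alpha\le17/24$ and $4(2\alpha-\alpha^2)\ge1.99$. So $\partial_tF\le0.6+1-1.99<-1/20$.

Outside $\mathcal C$, equation (9) now gives $\|x\|/K\le\|\nabla F\|+5\le101\|\nabla F\|$. By (10),

$$F(x)-F_*\le\frac{\|x\|^2}K+9K\le(101^2+3600)K\|\nabla F\|^2\le14000K\|\nabla F\|^2.$$

*Inside the core.* Let $\varphi(t)=F(tv)$. The global minimizer is a critical point, so it lies in $\mathcal C$ and has $y=0$. On the half-line $z\ge K/2$, since $K\ge20$,

$$\varphi''\ge\frac1K-\frac8{(2+z)^3}\ge\frac1{2K}.$$

Therefore $\varphi(t)-F_*\le K\varphi'(t)^2$ on this half-line.

For $x\in\mathcal C$ we have $\alpha\ge1/2$, so $\|y\|\le\|\nabla F(x)\|/8$. Smoothness and $\nabla F(tv)=\varphi'(t)v$ give $|\varphi'(t)|\le5\|\nabla F(x)\|$ and $F(x)-\varphi(t)\le16\|y\|^2$. Hence $F(x)-F_*\le26K\|\nabla F(x)\|^2$. ■

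## Appendix F. Proof of Theorem 7

**Proof** *The term $e_0$.* Take $\hat f=0$ and $m$ disjoint closed balls of radius $2e_0/e_1$. Let $\omega=e_0$ outside one uniformly chosen ball. Inside that ball, let $\omega$ decrease with slope $e_1$ to the value $-e_0$ at the center. With probability at least $1-(T+1)/m$, neither the queries nor the output meet this ball. Letting $m\to\infty$ gives

$$\mathcal E(T)\ge2e_0. \tag{11}$$

*Choice of instance.* Put

$$s=\frac{\log T}{d-1},\qquad\theta=\min\{1,\sqrt{10s}\},\qquad\Psi=\min\{\Delta,\ e_1^2/\mu,\ \kappa e_0\psi(T)\}.$$

Since $\theta^2\le4(1-e^{-4s})$, we have

$$e^{2s}\theta\le2/\psi(T). \tag{12}$$

There are three cases.

1. If $\kappa\ge8\cdot10^7e^{2s}$, use (5) with $R=8e^{2s}$ and $K=\kappa/10^6\ge10R$. Put $\Lambda=32$.
2. If $\kappa<8\cdot10^7e^{2s}$ and $s<1/10$, then $\kappa\le10^8$. Use (5) with $R=K=1$ and with the term $4w$ deleted. This function is 1-strongly convex and $\Lambda$-smooth for $\Lambda=2$. It satisfies $1\le F_*\le F_v(v/2)\le\sqrt2-1/6$.
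3. If $\kappa<8\cdot10^7e^{2s}$ and $s\ge1/10$, then $\Psi=O(e_0)$ by (12), and (11) proves the theorem.

In the first two cases,

$$10^{-8}\kappa\le K\le\kappa,\qquad F_v(0)-F_*\le9K,\qquad\sqrt{1+R^2}-F_*\ge K/6. \tag{13}$$

*Hiding the direction.* Define

$$F_0(x)=\frac{\|x\|^2}{2K}+\sqrt{1+R^2+\|x\|^2},$$

$$S_v(x)=\sqrt{1+R^2+\|x\|^2}-\varrho=\frac{2Rt}{\sqrt{1+R^2+\|x\|^2}+\varrho}.$$

Let $\omega_v$ be $S_v$ clipped to $[-2R\theta,2R\theta]$. It is 2-Lipschitz, and $|\omega_v|\le32/\psi(T)$ by (12). Call $x$ *revealing* if $|t|>\theta\|x\|$ or, in case 1, if $\|y\|^2\le1+z$. Near any non-revealing point, $|S_v|<2R\theta$ and the valley term is absent, so $F_v+\omega_v=F_0$ there.

Draw $v$ uniformly from the unit sphere and fix $x$. The origin is never revealing, so let $x\ne0$. If $\theta=1$, the first event is impossible. If $\theta<1$, the cap bound $\mathbb P(t>\theta\|x\|)\le e^{-d\theta^2/2}$ from [3, Lemma 2.2] shows that it has probability at most $2T^{-5}\le1/(8T)$.

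The second event implies $t\ge\|y\|^2+R-1\ge2\|y\|\sqrt{R-1}$. Hence $t>0$ and $\|y\|^2/\|x\|^2\le1/(2R)$. This ratio has the $\mathrm{Beta}(b,1/2)$ law with $b=(d-1)/2$. Its distribution function at $\lambda\le1$ is at most $\lambda^b$, because

$$\int_0^\lambda r^{b-1}(1-r)^{-1/2}dr\le\lambda^b\int_0^1r^{b-1}(1-r)^{-1/2}dr .$$

By the symmetry $v\mapsto-v$, the second event has probability at most $\frac12(2R)^{-(d-1)/2}\le1/(8T)$.

*Scaling.* Set $A=\Psi/(64\kappa)$ and $\ell^2=\Lambda A/L$, and define

$$\hat f(x)=AF_v(x/\ell),\qquad\omega(x)=A\omega_v(x/\ell). \tag{14}$$

Then $\hat f$ is $L$-smooth and $\bar f(0)\le9KA\le\Delta$. In case 1, Lemma 6 gives

$$\bar f\le\frac{448000K}L\|\nabla\hat f\|^2\le\frac1{2\mu}\|\nabla\hat f\|^2.$$

In case 2, $\hat f$ is strongly convex with constant $L/2\ge\mu$. Moreover, $|\omega|\le32A/\psi(T)\le e_0$, and the squared Lipschitz constant of $\omega$ is at most $4AL/\Lambda\le e_1^2$. All assumptions therefore hold, with exact gradients as the oracle.

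*Conclusion.* Fix the method's randomness and run it on $AF_0(\cdot/\ell)$. Its queries and output are at most $2T$ points that do not depend on $v$. With probability at least $1/2$ over $v$, none of them is revealing after division by $\ell$. On this event the run on $f$ is identical, by induction over the queries. By (13),

$$f(x_{\rm out})-f_{\inf}\ge A\sqrt{1+R^2}-(AF_*+e_0)\ge KA/6-e_0 .$$

The error is nonnegative on the complementary event. Averaging over $v$ and the method's randomness gives $\mathcal E(T)\ge c\Psi-e_0/2$. Together with (11), this proves the theorem. ■

## Appendix G. Proof of Proposition 9

**Proof** Use (5) with $R=2$, $K=\kappa/10^6\ge20$ and any fixed $v$. Let $\tilde\omega(x)$ be $8t$ clipped to $[-12/\sqrt d,\,12/\sqrt d]$. Put $\tilde f=F_v+\tilde\omega$ and $\mathcal H=\{t\le0\}$. On $\mathcal H$ we have $w=0$ and $F_v\ge0$, so $\tilde f-\inf\tilde f\ge2K-12\ge K$.

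Fix $\zeta>0$ and a boundary point $y\perp v$. Write $u=u_1v+u_\perp$ and $Y=y+\zeta u_\perp$. Anderson's inequality [2] states that translating a centered Gaussian cannot increase the probability of a symmetric convex set. Applied to centered balls, it gives

$$\mathbb E\|Y\|^{-2}\le\mathbb E\|\zeta u_\perp\|^{-2}=\frac1{\zeta^2(d-3)}.$$

We now average the three terms of $\partial_tF_v$ in (9) at the point $y+\zeta u$.

- The term $t/K$ has mean zero.
- For fixed $Y$, the map $z\mapsto z/\sqrt{1+z^2+\|Y\|^2}$ is odd and $1/\|Y\|$-Lipschitz. Since $z=\zeta u_1-2$, the term $z/\varrho$ has mean at least $-2/(\zeta\sqrt{d-3})$.
- The last term lies in $[-4,0]$ and vanishes unless $\|Y\|^2\le\zeta u_1$. This event has probability at most $\zeta\,\mathbb E(u_1)_+\,\mathbb E\|Y\|^{-2}\le0.4/(\zeta(d-3))$.

The last two terms also sum to at least $-5$ pointwise. Using $d-3\ge d/4$, we obtain

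$$\partial_t(F_v)_\zeta(y)\ge-\min\Big\{5,\ \frac8{\zeta\sqrt d}\Big\}.$$

On the other hand, $\mathbb P(|u_1|\le b)\ge0.68\min\{1,b\}$ for $b\ge0$, by concavity. Hence

$$\partial_t\tilde\omega_\zeta(y)=8\,\mathbb P\Big(|u_1|\le\frac{12}{8\zeta\sqrt d}\Big)\ge0.68\min\Big\{8,\ \frac{12}{\zeta\sqrt d}\Big\}.$$

Adding the two bounds shows that $\partial_t\tilde f_\zeta>0$ on the whole boundary of $\mathcal H$. The function $\tilde f_\zeta$ is coercive by (10). Its minimum over $\mathcal H$ is therefore attained at an interior point, which is a local minimum in $\mathbb R^d$.

Finally, rescale $F_v$ and $\tilde\omega$ as in (14), with $\Lambda=32$ and $\Psi=\min\{\Delta,e_1^2/\mu,\kappa e_0\sqrt d\}$. The conditions on $\hat f$ hold as in Appendix F. The perturbation is bounded by $12A/\sqrt d\le e_0$, and its squared Lipschitz constant is $2AL\le e_1^2$. Rescaling only reparametrizes $\zeta$, and the error on $\mathcal H$ is at least $KA=\Psi/(64\cdot10^6)$. ■
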